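# Sample Size Requirements for Distribution Free Tests in Robust Covariance Structure Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

Covariance structures are often tested with many variables and a moderate number of cases. The theory of Yuan and Bentler for robust M-estimators and distribution free weight matrices, however, keeps the dimension $p$ fixed. In this paper $p$ grows with the sample size $n$. We treat M-estimators of scatter with a smooth weight function and a well conditioned Jacobian, and smooth scale invariant structures with $O(p)$ parameters. The center is known, or is estimated by appending a constant coordinate. The data need not be elliptical or have any moments; a fourth moment condition is placed on the downweighted observations. Suppose that $p^2\log n/n\to0$ and that the population weight matrix is well conditioned. We show that the distribution free statistic then equals, up to smaller terms, an asymptotically chi-square variable with $d$ degrees of freedom plus a drift $\tau d^2/n$, and we give $\tau$ explicitly. Hence the chi-square approximation holds if $p^3/n\to0$. This condition is also necessary in the stated range whenever $\tau$ stays away from zero, as it does for normal data. A second test, based on splitting the sample, has the correct asymptotic level as soon as $p\to\infty$ and $p/n\to0$. Its local power is obtained, as are the rate and the asymptotic normality of a consistent root of the structured estimating equation.

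KEY WORDS: M-estimators; Distribution free tests; Growing dimension; Sandwich matrix; Factor analysis.

## 1 Introduction

A covariance structure $\Sigma(\theta)$ expresses a substantive theory about $p$ variables through $q$ parameters, and a central task is to decide whether the data agree with it. Browne's (1984) asymptotically distribution free (ADF) test does this without assuming normality, but it relies on the sample covariance matrix. Yuan and Bentler (1995) replaced that matrix by robust estimators. For fixed $p$ they proved that the structured M-estimator is asymptotically normal (their Theorem 2.3). They also proved that a residual statistic with a distribution free weight matrix is asymptotically chi-square, with $d$ equal to the number of restrictions (their Theorem 5.1). They left its type I error in smaller samples to simulation. The question matters, because the ADF test can need thousands of cases for fifteen variables (Hu, Bentler and Kano 1992). Yuan and Bentler (1997) proposed a correction, again with a theory for fixed $p$.

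Later work answers neighboring questions. Lopuhaä, Gares and Ruiz-Gazen (2023) and Lopuhaä (2024) give general results for robust structured estimators in fixed dimension. Couillet, Pascal and Silverstein (2015), Romanov, Kur and Nadler (2023), and Lau and Ramachandran (2025) study unstructured M-estimators in high dimension. He, Wang and Xu (2021) find dimension thresholds for normal theory likelihood ratio tests in factor analysis.

The general results we know for tests of many moment conditions require at least $d^2/n\to0$, and often $d^3/n\to0$ (Donald, Imbens and Newey 2003; Chen, Peng and Qin 2009; Hjort, McKeague and Van Keilegom 2009). Here $d$ is of order $p^2$, so these conditions would call for $n\gg p^4$ or $n\gg p^6$. The results of Bai and Saranadasa (1996) and Pan and Zhou (2011) for Hotelling's statistic allow larger $d$, but their independence assumptions exclude vectors of cross products. Structures can also be tested in high dimension without a fourth moment weight matrix. The tests of Zhong, Lan, Song and Tsai (2017) and Zheng, Chen, Cui and Li (2019) use unweighted observations, while the sign tests of Zou, Peng, Feng and Wang (2014) concern sphericity under elliptical laws.

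We obtain two main results, for smooth weights and smooth scale invariant structures with $q=O(p)$, under the moment and conditioning assumptions of Sections 2 and 3.

First, in the range $p^2\log n/n\to0$ we find the leading error of the statistic of Yuan and Bentler. Their chi-square limit extends to $p^3/n\to0$, and in general no further. The error depends on the distribution and can have either sign.

Second, we give a robust test that is valid when $p\to\infty$ and $p/n\to0$. For a factor model with a bounded number of factors, this only asks that there be many more cases than parameters. Neither result assumes ellipticity.

Several ingredients are familiar. The term $d^2/n$ is classical for Hotelling's statistic, and the order $d^{3/2}/n$ appears in Portnoy's (1988) work on exponential families. Newey and Smith (2004) traced the bias of moment estimators to estimated weights and Jacobians, and the same two sources appear in our drift. Our second test combines the U-statistic of Chen and Qin (2010) with sample splitting, as used by Chernozhukov et al. (2018).

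Our notation is as follows. For symmetric $p\times p$ matrices, $\langle A,C\rangle=\mathrm{tr}(AC)$ and $|A|$ is the Frobenius norm. Also $\|A\|$ is the operator norm and $\|A\|_1$ is the sum of the singular values. We put $\ell(A)=\mathrm{tr}(A)/p$, $A^\circ=A-\ell(A)I$ and $p^*=p(p+1)/2$. A dot denotes a derivative and a bar denotes a sample average. Limits are taken as $n\to\infty$. The dimension $p\ge2$, the distribution, the weight function and the structure may change with $n$, but the constant $K$ may not.

Section 2 treats estimation and Section 3 the two tests. Section 4 verifies the assumptions in examples, and Section 5 discusses the limits of the results. Proofs are in the appendix.

## 2 M-estimator

Let $X_1,\dots,X_n$ be independent copies of $X$. For a weight function $u$, define
$$W(X,\Sigma)=u(X^T\Sigma^{-1}X/p)XX^T,\qquad \bar W(\Sigma)=\frac1n\sum_{i=1}^nW(X_i,\Sigma).$$
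The unstructured M-estimator of Maronna (1976) solves
$$\hat\Sigma_n=\bar W(\hat\Sigma_n).\tag{2.1}$$
Let $\mathcal T(\theta)$ be the range of $\dot\Sigma(\theta)$. The structured estimator $\hat\theta_n$ solves, with $\Sigma=\Sigma(\hat\theta_n)$,
$$\langle\Sigma^{-1}A\Sigma^{-1},\bar W(\Sigma)-\Sigma\rangle=0\quad\text{for all }A\in\mathcal T(\hat\theta_n).\tag{2.2}$$
These are the stationary equations of
$$L_n(\Sigma)=\frac pn\sum_{i=1}^n\int_0^{X_i^T\Sigma^{-1}X_i/p}u(z)\,dz+\log\det\Sigma .$$
They describe scatter about the origin. An unknown mean is handled by appending the constant 1 to each observation, as illustrated in Section 4.

The population scatter $\Sigma_0$ satisfies $\Sigma_0=\mathrm EW(X,\Sigma_0)$. As in Yuan and Bentler (1995), the null hypothesis is that this matrix has the proposed structure. All our procedures are equivariant, so we transform the data and the structure to make $\Sigma_0=I$. Put
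$$t=|X|^2/p,\quad W=W(X,I),\quad s=W-I,\quad \psi=tu(t),\quad \omega=\dot u(t)/u(t)^2 .$$
The population Jacobian is the self-adjoint operator
$$BA=A+p^{-1}\mathrm E\{\omega\langle W,A\rangle W\}.$$

**Assumptions 2:**

2.1. The function $u$ is positive and twice continuously differentiable on $[0,\infty)$, with $tu(t)\le K$, $|\dot u|\le Ku^2$ and $|\ddot u|\le Ku^3$.

2.2. $\mathrm EW=I$, and $\mathrm E\langle W,A\rangle^4\le K|A|^4$ whenever $\mathrm{tr}A=0$.

2.3. $\langle BA,A\rangle\ge|A|^2/K$ for all symmetric $A$.

2.4. On the ball $|\theta-\theta_0|\le1/K$, $\Sigma(\theta)$ is twice continuously differentiable, and
$$|h|/K\le|\dot\Sigma(\theta_0)h|\le K|h|,\qquad \|\ddot\Sigma(\theta)[h,h']\|_1\le K|h||h'|,\qquad \Sigma(\theta)\in\mathcal T(\theta).$$
Moreover $I-\Sigma(\theta_0)$ is orthogonal to $\mathcal T(\theta_0)$, and $\rho=|I-\Sigma(\theta_0)|\to0$.

The null hypothesis is $\rho=0$. Assumption 2.1 holds for the Student type weights $u(t)=(1+b)/(b+t)$ with fixed $b>0$. Assumption 2.2 concerns only the downweighted observation, which is bounded. The condition $\Sigma(\theta)\in\mathcal T(\theta)$ is the scale invariance condition (4.7) of Yuan and Bentler (1995).

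We first establish a consistent root and its rate.

**Theorem 2.1.** *Let assumptions 2.1 to 2.4 hold and $(p+q)/n\to0$. There is $r>0$, depending only on $K$, such that any minimizer $\hat\theta_n$ of $L_n(\Sigma(\theta))$ over $|\theta-\theta_0|\le r$ solves (2.2) with probability tending to one, and*
$$|\hat\theta_n-\theta_0|=O_p\{\sqrt{(p+q)/n}+\rho\}.$$

As in the fixed dimensional theory, we assume from now on that this root is the one computed. The next theorem gives its distribution. Write $\dot\Sigma=\dot\Sigma(\theta_0)$, with adjoint $\dot\Sigma^*$.

**Theorem 2.2.** *If in addition $\rho=0$ and $p\log p/n\to0$, then*
$$\hat\theta_n-\theta_0=(\dot\Sigma^*B\dot\Sigma)^{-1}\dot\Sigma^*\bar s+O_p\{(q+p\log p)/n\}$$
*in Euclidean norm. Let $c$ be a unit vector for which $\sigma_c^2=\mathrm{var}\{c^T(\dot\Sigma^*B\dot\Sigma)^{-1}\dot\Sigma^*s\}$ is bounded away from zero. If $(q+p\log p)^2/n\to0$, then $\sqrt n\,c^T(\hat\theta_n-\theta_0)/\sigma_c\xrightarrow{\mathcal L}N(0,1)$.*

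## 3 Test

### 3.1 The distribution free statistic

Let $\hat s_i=W(X_i,\hat\Sigma_n)-\hat\Sigma_n$, and let $\hat B$ be the derivative of $\Sigma-\bar W(\Sigma)$ at $\hat\Sigma_n$. The distribution free, or sandwich, estimator $\hat\Gamma_n$ is defined by
$$\langle C,\hat\Gamma_nC\rangle=\frac1n\sum_{i=1}^n\langle C,\hat B^{-1}\hat s_i\rangle^2 .$$
Let $N(\theta)$ be the orthogonal complement of $\mathcal T(\theta)$, of dimension $d=p^*-q$. Statistic (5.1) of Yuan and Bentler (1995), written for scatter alone, is
$$T_n=n\max_{C\in N(\hat\theta_n)}\big\{2\langle C,\hat\Sigma_n-\Sigma(\hat\theta_n)\rangle-\langle C,\hat\Gamma_nC\rangle\big\}.\tag{3.1}$$
For a linear structure, with the minimum taken over its span, this is also their minimum chi-square statistic. We allow any solution of (2.1) with $|\hat\Sigma_n-I|=O_p(p/\sqrt n)$, and any $\hat\theta_n$ with $|\hat\theta_n-\theta_0|=O_p(\sqrt{p/n})$. Under the conditions of Theorem 3.1 below, Theorem 2.1 supplies both.

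Put
$$\phi=B^{-1}s,\qquad \zeta=B^{-1}\{\omega\psi W-\mathrm E(\omega\psi W)\},\qquad a=\ell(\phi).$$
Thus $\phi$ is the influence function and $a$ is its scale component. Let $\Gamma$ be the covariance operator of $\phi$. Let $\Pi$ be the projection onto $N=N(\theta_0)$, and let $\Gamma_N=\Pi\Gamma\Pi$ on $N$.

**Assumptions 3:**

3.1. $q\le Kp$ and $d\ge1$.

3.2. $\langle C,\Gamma C\rangle\ge|C|^2/K$ for all $C\in N$.

Regard $Y=\Gamma_N^{-1/2}\Pi\phi$ and $Z=\Gamma_N^{-1/2}\Pi\zeta$ as vectors in $\mathbb R^d$, and define
$$\gamma=\frac{\mathrm E(Y^TZ)}d,\quad \kappa=\frac{\mathrm E(a|Y|^2)}d,\quad v=\mathrm E(aY),\quad w=\frac{\mathrm E(|Y|^2Y)}d,$$
$$\tau=1+2\gamma\kappa-\gamma^2\mathrm Ea^2+|w-\gamma v|^2.\tag{3.2}$$

**Theorem 3.1.** *Let assumptions 2.1 to 2.4, 3.1 and 3.2 hold, with $\rho=0$ and $p^2\log n/n\to0$. Then $\tau=O(1)$ and*
$$T_n=n|\bar Y|^2+\tau\frac{d^2}n+o_p\Big(\sqrt d+\frac{d^2}n\Big).\tag{3.3}$$
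*The Kolmogorov distance between the law of $n|\bar Y|^2$ and $\chi^2_d$ tends to zero.*

The first term of (3.2) is Hotelling's. The vector $w$ measures the skewness of the residual influence function. The terms containing $\gamma$ arise because the Jacobian is estimated. Let $\Phi$ be the standard normal distribution function and $z_\alpha$ its upper $\alpha$ point.

**Corollary 3.1.** *Assume the conditions of Theorem 3.1.*

*(a) If $p^3/n\to0$, the Kolmogorov distance between the law of $T_n$ and $\chi_d^2$ tends to zero.*

*(b) If $|\tau|$ is bounded away from zero, the condition $p^3/n\to0$ is also necessary. More precisely, if $\tau d^{3/2}/n\to c\in[-\infty,\infty]$ with $c\neq0$, the rejection probability at nominal level $\alpha$ tends to $1-\Phi(z_\alpha-c/\sqrt2)$.*

*(c) If $p\to\infty$ and $\mathrm{var}(\psi)\to0$, then $\liminf\tau\ge1$.*

The correction $T_n/(1+T_n/n)$ of Yuan and Bentler (1997) satisfies (3.3) with $\tau-1$ in place of $\tau$. It therefore removes the leading drift exactly when $\tau\to1$.

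### 3.2 A two-stage test

Compute the structured estimator $\hat\theta_m$ from the first $m$ cases, and put $\Sigma_1=\Sigma(\hat\theta_m)$. Let $N_1$ be the orthogonal complement of $\Sigma_1^{-1/2}\mathcal T(\hat\theta_m)\Sigma_1^{-1/2}$. For each of the other $k=n-m$ cases, let $R_i$ be the orthogonal projection of $\Sigma_1^{-1/2}W(X_i,\Sigma_1)\Sigma_1^{-1/2}$ onto $N_1$. Define
$$U_n=\frac{\sum_{i\ne j}\langle R_i,R_j\rangle}{\{2\sum_{i\ne j}\langle R_i,R_j\rangle^2\}^{1/2}}.$$
Neither a Jacobian nor a fourth moment matrix has to be estimated. Let $\Xi$ be the covariance operator of $W^\circ$, and put $\nu=(2\,\mathrm{tr}\,\Xi^2)^{1/2}$.

**Theorem 3.2.** *Let assumptions 2.1 to 2.4 and 3.1 hold. Suppose that $p\to\infty$, $k\to\infty$ and*
$$\frac pm\to0,\qquad\frac{kp}{m^2}\to0,\qquad\frac k{mp}\to0.\tag{3.4}$$
*Then $\nu/p$ is bounded away from zero and infinity, and*
$$U_n=G_n+\{1+o_p(1)\}\,k\rho^2/\nu+o_p(1),\qquad G_n\xrightarrow{\mathcal L}N(0,1).$$
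*Hence the test that rejects when $U_n>z_\alpha$ has asymptotic level $\alpha$. If $k\rho^2/\nu\to b\in[0,\infty]$, its power tends to $\Phi(b-z_\alpha)$.*

Whenever $p\to\infty$ and $p/n\to0$, condition (3.4) holds with $m=\lceil n/2\rceil$. It also holds with
$$m=\lceil n\max\{(p/n)^{1/3},p^{-1/2}\}\rceil .$$
For this choice $k/n\to1$, so the split causes no asymptotic loss in the power formula.

## 4 Examples

The first proposition gives heavy tailed and nonelliptical distributions that satisfy our assumptions. Put $j=1+\mathrm E(\omega\psi^2)$. This equals $\mathrm E\{t\,\dot\psi(t)\}$ when $\psi$ is viewed as a function of $t$.

**Proposition 4.1.** *Let assumption 2.1 hold, with $\mathrm EW=I$ and $j\ge c$ for a fixed $c>0$. Let $z$ be a random unit vector whose law is invariant under permutations and sign changes of coordinates. Suppose $\mathrm E(pz_1^2)^4\le1/c$ and $\mathrm{var}(pz_1^2)\ge c$. For all large $p$, assumptions 2.2 and 2.3 hold, as does 3.2 for any null structure with $I\in\mathcal T(\theta_0)$, in each of the following cases.*

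*(a) $X=\sqrt{pt}\,z$, with $t$ independent of $z$.*

*(b) $X=(\sqrt{pt_1}\,z^T,x_0)^T$, with $t_1$ independent of $z$ and $x_0$ constant. Here we require $u\le1/c$, $|x_0|\le1/c$, $\mathrm E\{u(t)^2t_1\}\ge c$ and $\mathrm{diag}(0,\dots,0,1)\in\mathcal T(\theta_0)$.*

The elliptical laws correspond to uniform $z$, and case (b) is the version with an appended constant. The next proposition concerns the structure.

**Proposition 4.2.** *Under the null hypothesis, assumption 2.4 holds in suitable coordinates for the following structures.*

*(a) Every linear structure.*

*(b) The factor model $\Lambda\Lambda^T+\Psi$ with a bounded number of factors, provided that two conditions hold at the true value. The eigenvalues of $\Lambda^T\Psi^{-1}\Lambda$ are bounded away from zero, and the projection onto the columns of $\Psi^{-1/2}\Lambda$ has diagonal entries at most $1/4$.*

*(c) Either of these with an appended constant and a free mean.*

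For elliptical $X$ the drift has a closed form:
$$\tau=1+2\gamma\kappa-\frac{\gamma^2\mathrm{var}(\psi)}{j^2}+O(p^{-2}),\qquad
\gamma=\frac{\mathrm E(\omega\psi^3)}{\mathrm E\psi^2},\quad
\kappa=\frac{\mathrm E\{(\psi-1)\psi^2\}}{j\,\mathrm E\psi^2}.\tag{4.1}$$

Consider normal data with fixed Student type weights. As $p\to\infty$, $t$ concentrates at 1, so $\tau\to1$. The limiting rejection rate of $T_n$ is then given by $1-\Phi\{z_\alpha-d^{3/2}/(\sqrt2n)\}$. For $d=87$, as in Hu et al. (1992), and $\alpha=.05$, this formula gives .31, .14 and .06 at $n=500$, 1000 and 5000. These are values of the limit formula and not simulation results.

The drift can also be negative. Take $u(t)=2/(1+t)$, and let $t$ equal 0 with probability $1/3$ and 3 otherwise. Then $j=1/4$, $\gamma=-3/4$, $\kappa=2$ and $\mathrm{var}(\psi)=1/2$, so $\tau\to-6.5$. In this case the rejection probability tends to zero when $p^2\log n\ll n\ll p^3$. Thus no correction of the leading drift that depends only on $n$ and $d$ can be distribution free.

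For the two-stage test, elliptical data give $\nu\sim2p\,\mathrm E\psi^2$. With normal data and $k/n\to1$, the power at $\rho=b\sqrt{p/n}$ tends to $\Phi(b^2/2-z_\alpha)$. This is the power that Cai and Ma (2013) obtain for their rate optimal test of a completely specified covariance matrix.

## 5 Discussion

Estimating a distribution free weight matrix is costly. The matrix has order $p^2$ rows, yet in general the chi-square approximation for $T_n$ needs many more than $p^3$ cases. The cost does not come from robustness or from the absence of ellipticity, since the two-stage test keeps both properties with $n\gg p$.

The results have limits. Assumption 2.1 excludes weights with corners, and assumption 2.3 requires that the scale be well determined. For multivariate $t$ weights this means degrees of freedom proportional to $p$. We have not treated S-estimators, a location estimator with its own weight function, or the minimum chi-square statistic of a nonlinear structure. Theorem 3.1 leaves open the range in which $n$ is comparable to $p^2$. Finally, Theorem 3.2 needs $p\to\infty$, and the value of $U_n$ depends on the split. For small $p$, $T_n$ remains the appropriate statistic.

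## 6 Appendix

The symbol $\lesssim$ denotes an inequality up to a constant depending only on $K$. We write $\mathrm{rms}(c)=(n^{-1}\sum c_i^2)^{1/2}$. The scale direction is much noisier than the others, so we use the dual Euclidean norms
$$[A]^2=|A^\circ|^2+\ell(A)^2,\qquad [C]_*^2=|C^\circ|^2+(\mathrm{tr}\,C)^2 .$$
They satisfy $\|A\|\le\sqrt2[A]$, $[A]\le|A|$ and
$$[C]_*\le\min\{\sqrt2\|C\|_1,\ \sqrt p|C|,\ p[C]\}.$$
Since $\langle W,C\rangle=\langle W,C^\circ\rangle+\psi\,\mathrm{tr}\,C$, we have
$$|W|\le Kp,\qquad \mathrm E\langle W,C\rangle^4\lesssim[C]_*^4.\tag{A.1}$$

For $\Sigma=I+\delta$ with $\|\delta\|\le1/4$, put $\delta'=I-\Sigma^{-1}=\delta-\delta\Sigma^{-1}\delta$ and $y=\langle W,\delta'\rangle/p$. The argument of $u$ then moves from $t$ to $t-y/u(t)$. Because $|t\dot u|\le K^2u$, the function $u$ changes by at most a constant factor on this interval. Taylor's formula gives
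$$W(X,\Sigma)=(1+\xi)W,\qquad\xi=-\omega y+O(y^2),\qquad|y|\le K\|\delta'\|,\tag{A.2}$$
and $\omega$ changes by $O(|y|)$.

We use three published results.

(T1) Let $V_i$ be i.i.d. in $\mathbb R^D$, with $|V_i|^2\le R$ and $\|\mathrm EVV^T\|\lesssim1$. Let $c_i$ be uniformly bounded scalars with $(c_i,V_i)$ i.i.d. If $R\ge1$ and $R\log(2D)\le n$, then $\|\overline{cVV^T}-\mathrm E\,cVV^T\|$ has $L_4$ norm $\lesssim\{R\log(2D)/n\}^{1/2}$. This follows by integrating the matrix Bernstein inequality (Tropp 2012, Theorem 1.4).

(T2) Let $V$ be centered and isotropic in $\mathbb R^p$, with $|V|^2\lesssim p$ and $\mathrm E(c^TV)^8\lesssim|c|^8$. For $n\ge2p$, we have $\|\overline{VV^T}-I\|\lesssim\sqrt{p/n}$ with probability at least $1-1/p$ (Tikhomirov 2018, Theorem 1).

(T3) Let $V_1,\dots,V_k$ be i.i.d. and centered with covariance $M$. Suppose that $k\to\infty$ and
$$\{\mathrm{tr}M^4+k^{-1}\mathrm E(V_1^TV_2)^4\}/(\mathrm{tr}M^2)^2\to0 .$$
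Then $\sum_{i\ne j}V_i^TV_j/\{k(2\,\mathrm{tr}M^2)^{1/2}\}\xrightarrow{\mathcal L}N(0,1)$ (Hall 1984, Theorem 1).

Let $B_n$ be $B$ with the expectation replaced by the sample average.

**Lemma A.1.** *If $p/n\to0$, then $\|\bar s\|+\|B_n-B\|=o_p(1)$. With probability tending to one, $n^{-1}\sum\langle W_i,A\rangle^2\lesssim p|A|^2$ for all $A$. If $p\log p/n\to0$, the first quantity is $O_p(\sqrt{p\log p/n})$.*

**Proof:** When $p\log p/n\to0$, apply (T1) to $u^{1/2}X$ and to $W/\sqrt p$. By passing to subsequences, it remains to treat $p\to\infty$.

Result (T2), applied to $u^{1/2}X$ with a random sign, gives $\|\bar s\|=o_p(1)$. Let $G$ be the Gram matrix of the $W_i^\circ$, and let $G_0$ be its off-diagonal part. In the expansion of $\mathrm E\,\mathrm{tr}G_0^4$, terms with four distinct indices equal $\mathrm{tr}\,\Xi^4\lesssim p^2$. The other $O(n^3)$ terms are each at most $\mathrm E\langle W_1^\circ,W_2^\circ\rangle^4\lesssim p^4$. Thus
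$$\|G\|\le K^2p^2+O_p(n\sqrt p+n^{3/4}p)=o_p(np).$$
It follows that $(np)^{-1}\sum\langle W_i,A^\circ\rangle^2=o_p(1)|A|^2$ uniformly in $A$. This gives the second assertion. It also gives
$$\langle B_nA,A\rangle=|A|^2+\overline{\omega\psi^2}\,(\mathrm{tr}A)^2/p+o_p(1)|A|^2 .$$
The same formula holds for $B$ with an expectation in place of the average, and $\psi$ and $\omega$ are bounded. This completes the proof.

**Proof of Theorem 2.1:** Expand $L_n$ in $\delta'$. The third order term from case $i$ is $O(p|y_i|^3)$, and $p|y_i|^3\le K\|\delta'\|\langle W_i,\delta'\rangle^2/p$. By Lemma A.1, with probability tending to one,
$$L_n(\Sigma)-L_n(I)=-\langle\bar s,\delta'\rangle+\tfrac12\langle B_n\delta',\delta'\rangle+O(|\delta'|^3).$$
For $\Sigma=\Sigma(\theta_0+h)$, assumption 2.4 gives
$$\delta'=\Sigma(\theta_0)-I+\dot\Sigma h+E,\qquad \|E\|_1\lesssim|h|^2+\rho^2 .$$
Also $|\langle\bar s,E\rangle|\le\|\bar s\|\,\|E\|_1$. Let $\bar s_{\mathcal T}$ be the projection of $\bar s$ onto $\mathcal T(\theta_0)$. For a small constant $r$ and all $|h|\le r$, assumption 2.3 now yields
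$$L_n(\Sigma(\theta_0+h))-L_n(\Sigma(\theta_0))\ge c_1|h|^2-c_2|\bar s_{\mathcal T}||h|-c_2\rho^2,$$
with positive constants $c_1,c_2$. If $C_1,\dots,C_q$ is an orthonormal basis of $\mathcal T(\theta_0)$, then
$$n\,\mathrm E|\bar s_{\mathcal T}|^2\lesssim\sum_l[C_l]_*^2\le q+p .$$
The rate follows. The minimizer is therefore interior with probability tending to one, and it solves (2.2).

**Proof of Theorem 2.2:** Let $h=\hat\theta_n-\theta_0$ and $\Sigma=\Sigma(\hat\theta_n)$. By Lemma A.1 and duality, $|\overline{cW}|\lesssim\sqrt p\,\mathrm{rms}(c)$ for any scalars $c_i$, and $\mathrm{rms}(y)\lesssim|\delta'|/\sqrt p$. Hence (A.2) gives, in Frobenius norm,
$$\bar W(\Sigma)-\Sigma=\bar s-B_n\dot\Sigma h+O(|h|^2).$$
For a unit vector $h'$, the matrix $\Sigma^{-1}\{\dot\Sigma(\hat\theta_n)h'\}\Sigma^{-1}$ differs from $\dot\Sigma h'$ by $O(|h|)$ in the norm $\|\cdot\|_1$. So (2.2) implies
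$$|\dot\Sigma^*(\bar s-B\dot\Sigma h)|\lesssim|h|\,(|h|+\|\bar s\|+\|B_n-B\|).$$
The expansion follows from Theorem 2.1 and Lemma A.1. By (A.1), the summands of the linear term of $c^Th$ have fourth moment $O(p^2)=o(n)$. Lyapunov's theorem gives the limit law.

**Lemma A.2.** *The operators $B$ and $B^{-1}$ are bounded in each of the norms $[\cdot]$ and $[\cdot]_*$.*

**Proof:** By (A.1), $[\mathrm E(cW)]\lesssim(\mathrm Ec^2)^{1/2}$ for any random scalar $c$. Thus $[BI]\lesssim1$ and $[BA^\circ-A^\circ]\lesssim|A^\circ|/p$. Also $\ell(BI)=j\ge1/K$. So $B$ is within $O(1/p)$ of the triangular operator $A\mapsto A^\circ+\ell(A)BI$, whose inverse is bounded. This settles large $p$. For bounded $p$, use assumption 2.3 and the equivalence of norms. The claim for $[\cdot]_*$ follows by duality, since $B$ is self-adjoint.

For the proof of Theorem 3.1, put $\epsilon=p/\sqrt n$ and $\lambda=\sqrt{\log n/n}$. Then $p\lambda\to0$, and $d$ has exact order $p^2$. By (T1), applied to $W$ in the geometry of $[\cdot]$,
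$$\mathrm{rms}\langle W_i,C\rangle=O_p(1)[C]_*,\qquad[\overline{cW}]=O_p(1)\,\mathrm{rms}(c),\tag{A.3}$$
uniformly over all matrices $C$ and all scalars $c_i$. The averages $\bar s$, $\bar\phi$ and $\bar\zeta$ are $O_p(\epsilon)$ in $[\cdot]$, and $\ell$ of each is $O_p(n^{-1/2})$.

**Lemma A.3.** *Let $\phi_i^*=\phi_i-\bar\phi-a_i\bar\zeta$, and define $\Gamma^*$ by $\langle C,\Gamma^*C\rangle=n^{-1}\sum\langle C,\phi_i^*\rangle^2$. Under the conditions of Theorem 3.1, uniformly in $C$,*
$$[\hat\Sigma_n-I-\bar\phi]=O_p(\lambda\epsilon),\qquad
\langle C,(\hat\Gamma_n-\Gamma^*)C\rangle=O_p(\lambda)[C]_*^2,$$
$$\langle C,(\Gamma^*-\Gamma)C\rangle=o_p(1)[C]_*^2 .$$

**Proof:** We first control the weights. Use (A.2) with $\delta=\hat\Sigma_n-I$. Equation (2.1) reads $\delta=\bar s+\overline{\xi W}$. We have $\|\delta-\delta'\|_1=O_p(\epsilon^2)$ and $\max|y_i|=O_p(\epsilon)$. By (A.3), $\mathrm{rms}(y)=O_p\{n^{-1/2}+|\ell(\delta)|\}$. Substituting the expansion of $\xi_i$ gives
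$$[B_n\delta-\bar s]=O_p(\epsilon)\{n^{-1/2}+|\ell(\delta)|\}.\tag{A.4}$$
On the other hand,
$$\ell(B_n\delta)=(1+\overline{\omega\psi^2})\,\ell(\delta)+O_p(n^{-1/2}),$$
and the coefficient is $j+o_p(1)$. Applying $\ell$ in (A.4) shows that $\ell(\delta)=O_p(n^{-1/2})$. Hence $\mathrm{rms}(y)$ and $[\delta-\bar s]$ are $O_p(n^{-1/2})$, and $[\delta]_*=O_p(\epsilon)$.

By Lemma A.1, $\|\delta-\delta'\|\lesssim\|\delta\|^2=O_p(p\lambda^2)$. Therefore
$$\max_i|y_i|\le\max_i|\langle W_i,\bar s\rangle|/p+O_p(\lambda).$$
In $\langle W_i,\bar s\rangle/p$, case $i$ contributes $O(p/n)$. Given $W_i$, the other summands are independent and centered, have variance $O(1)$, and are bounded by $O(p)$. Bernstein's inequality and a union bound give $\max|y_i|=O_p(\lambda+p\lambda^2)=O_p(\lambda)$. The same bound holds for $\max|\xi_i|$.

We next treat the Jacobian. With $\hat\omega_i$ evaluated at $\hat\Sigma_n$,
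$$\hat BA=A+\frac1{pn}\sum_i\hat\omega_i(1+\xi_i)^2\langle W_i,\hat\Sigma_n^{-1}A\hat\Sigma_n^{-1}\rangle W_i .$$
We claim that $[\hat\Sigma_n^{-1}A\hat\Sigma_n^{-1}-A]_*=O_p(\epsilon)[A]$. For traceless $A$, the difference has $\|\cdot\|_1\lesssim|\delta||A|$. For $A=I$, it equals $-2\delta$ plus a matrix with $\|\cdot\|_1=O_p(\epsilon^2)$. This proves the claim, and (A.3) gives $\hat B-B_n=O_p(\lambda)$ as operators in $[\cdot]$.

On traceless matrices $B_n-B=O_p(\lambda)$ by (T1), while $(B_n-B)I=B\bar\zeta$ exactly. So both $\hat B$ and $B_n$ are within $O_p(\lambda)$ of the operator $A\mapsto B\{A+\ell(A)\bar\zeta\}$. Since $\ell(\bar\zeta)=O_p(n^{-1/2})$, Lemma A.2 shows that both inverses are within $O_p(\lambda)$ of
$$A\mapsto B^{-1}A-\ell(B^{-1}A)\bar\zeta.\tag{A.5}$$
Together with (A.4), this proves the first assertion.

Finally, $\hat s_i=s_i-\bar s+\xi_iW_i-\overline{\xi W}$. Operator (A.5) sends $s_i-\bar s$ to $\phi_i^*+\bar a\bar\zeta$. Therefore
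$$\mathrm{rms}\langle C,\hat B^{-1}\hat s_i-\phi_i^*\rangle=O_p(\lambda)[C]_*$$
uniformly in $C$. Result (T1) for $\phi$, together with $[\bar\phi]+[\bar\zeta]=O_p(\epsilon)$, gives the third assertion. The last display then gives the second.

By (A.1), Lemma A.2 and assumption 3.2, the variables $Y$, $Z$ and $a$ are centered and satisfy
$$\mathrm EYY^T=I,\quad|Y|^2+|Z|^2\lesssim d,\quad\mathrm E(c^TY)^4+\mathrm E(c^TZ)^4\lesssim|c|^4,\quad\mathrm Ea^4\lesssim1.\tag{A.6}$$
In particular $\gamma$, $\kappa$, $|v|$, $|w|$ and $\tau$ are bounded.

**Lemma A.4.** *Let $\hat V=n^{-1}\sum(Y_i-\bar Y-a_i\bar Z)(Y_i-\bar Y-a_i\bar Z)^T$. Then $n\bar Y^T\hat V^{-1}\bar Y$ has the expansion on the right side of (3.3).*

**Proof:** Put $e=d/n$, $H_i=Y_iY_i^T-I$, $\hat v=n^{-1}\sum a_i(Y_i-\bar Y)$ and $\mu_4=\mathrm E\,\mathrm{tr}H_1^2$. Then $\hat V=I+\Delta$, where
$$\Delta=\bar H-\bar Y\bar Y^T-\hat v\bar Z^T-\bar Z\hat v^T+\overline{a^2}\,\bar Z\bar Z^T .$$
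By (T1), $\|\Delta\|=o_p(1)$. The identity $(I+\Delta)^{-1}=I-\Delta+\Delta(I+\Delta)^{-1}\Delta$ gives
$$\bar Y^T\hat V^{-1}\bar Y=|\bar Y|^2-\bar Y^T\Delta\bar Y+\{1+o_p(1)\}|\Delta\bar Y|^2.\tag{A.7}$$
Separating diagonal from off-diagonal terms and using (A.6), we obtain
$$|\bar Y|^2=e+O_p(\sqrt d/n),\qquad\bar Y^T\bar Z=\gamma e+O_p(\sqrt d/n),\qquad\bar Y^T\hat v=\kappa e+O_p(n^{-1/2}).\tag{A.8}$$
Also $|\hat v-v|=O_p(\sqrt e)$ and $\overline{a^2}=\mathrm Ea^2+O_p(n^{-1/2})$.

Consider $n^3\bar Y^T\bar H\bar Y=\sum_{i,j,l}Y_j^TH_iY_l$. There are four types of terms.

1. If the indices are distinct, the kernel is completely degenerate, with second moment $\mu_4\lesssim d^2$.
2. If $j=l\ne i$, the kernel has mean zero and second moment $\lesssim d^2$.
3. If $i=j\ne l$, or symmetrically $i=l\ne j$, the kernel is $(|Y_i|^2-1)Y_i^TY_l$. Its second moment is $\lesssim d^3$, and its two conditional means are $0$ and $d\,w^TY_l$.
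4. If all indices agree, the kernel is $|Y_i|^4-|Y_i|^2$, with mean $\mu_4$ and second moment $\lesssim d^4$.

Since $d\le n$, each of the four sums has variance $\lesssim n^3d^2$. With (A.8) this yields
$$n\bar Y^T\Delta\bar Y=\mu_4/n+ne^2(-1-2\gamma\kappa+\gamma^2\mathrm Ea^2)+o_p(\sqrt d+ne^2).\tag{A.9}$$

Next let $D=n^{-2}\sum_{i\ne j}H_iY_j$. Since $n^{-2}\sum H_iY_i=ew+O_p(e^{3/2})$, (A.8) gives
$$\Delta\bar Y=e(w-\gamma v)+D+O_p(e^{3/2}+\sqrt d/n).\tag{A.10}$$
For a nonrandom vector $c$, $\mathrm E(c^TD)^2\lesssim d|c|^2/n^2$. Also
$$\mathrm E|D|^2=n^{-3}(n-1)\{\mu_4+\mathrm E(Y_1^TY_2)^3\}=n^{-2}\{\mu_4+O(d^{3/2})\}.$$

To show that $|D|^2$ is near its mean, let $F=(e^2+|D|^2)^{1/2}$. Deleting case $n$ changes $D$ by $\iota=n^{-1}(H_n\bar Y'+\bar H'Y_n)$. Here a prime denotes the sum over $i<n$, divided by $n$. The function $x\mapsto(e^2+|x|^2)^{1/2}$ has gradient of length at most 1 and Hessian of norm at most $1/e$. The Efron–Stein inequality therefore gives
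$$\mathrm{var}F\lesssim n\,\mathrm E(b^T\iota)^2+n\,\mathrm E|\iota|^4/e^2,$$
where $|b|\le1$ and $b$ is independent of $Y_n$. By (A.6) and (T1),
$$\mathrm E(b^T\iota)^2\lesssim n^{-2}e\log p,\qquad \mathrm E|\iota|^4\lesssim n^{-4}d^2e^2\log^2p .$$
So $\mathrm{var}F\lesssim e\log p/n$, while $\mathrm EF^2\lesssim e^2$. It follows that
$$n(|D|^2-\mathrm E|D|^2)=O_p(\sqrt d\,e\sqrt{\log p}+e\log p)=o_p(\sqrt d).$$
Now (A.10) gives
$$n|\Delta\bar Y|^2=\mu_4/n+ne^2|w-\gamma v|^2+o_p(\sqrt d+ne^2).$$
Insert this and (A.9) into (A.7). The terms $\mu_4/n$ cancel, and the lemma follows.

**Proof of Theorem 3.1:** Let $h=\hat\theta_n-\theta_0$. The angle between $\mathcal T(\hat\theta_n)$ and $\mathcal T(\theta_0)$ is $O(|h|)$. Hence
$$N(\hat\theta_n)=\{C+JC:C\in N\},$$
where $J$ maps $N$ linearly into $\mathcal T(\theta_0)$ and $|JC|\lesssim|h||C|$. For $C'\in N(\hat\theta_n)$, a Taylor expansion at $\hat\theta_n$ gives
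$$|\mathrm{tr}\,C'|=|\langle C',I-\Sigma(\hat\theta_n)\rangle|\lesssim|h|^2|C'|.\tag{A.11}$$
The members of $N$ are traceless, so $[JC]_*=O_p(\sqrt{p/n})|C|$.

Let $f$ be the function maximized in (3.1), and put $f^*(C)=2\langle C,\bar\phi\rangle-\langle C,\Gamma^*C\rangle$. Consider the three quadratics $f(C+JC)$, $f^*(C+JC)$ and $f^*(C)$ on $N$. By Lemma A.3 and (A.11), each has linear coefficient $2\Pi\bar\phi+o_p(\epsilon)$ and quadratic part $-\Gamma_N+o_p(1)$. Each is therefore maximized at a point
$$C=C_0+o_p(\epsilon),\qquad C_0=\Gamma_N^{-1}\Pi\bar\phi=O_p(\epsilon).$$
It suffices to compare the three functions at such points.

The first two differ by $O_p(\lambda\epsilon^2)$, and $n\lambda\epsilon^2=o(p)$. The last two differ by
$$2\langle JC,\bar\phi-\Gamma^*C\rangle-\langle JC,\Gamma^*JC\rangle.\tag{A.12}$$
Now $\bar\phi-\Gamma C_0$ is the average of the residuals from the population regression of $\phi_i$ on $\Pi\phi_i$. These residuals lie in the $q$-dimensional space $\mathcal T(\theta_0)$, and their covariance is dominated by $\Gamma$. Thus
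$$[\bar\phi-\Gamma^*C]=O_p(\sqrt{p/n})+o_p(\epsilon).$$
So $n$ times (A.12) is $O_p(p\epsilon)+o_p(p^{3/2}\epsilon)$. This is $o_p(\sqrt d+d^2/n)$, because $2p^{3/2}\epsilon\le p+p^2\epsilon^2$. Finally $\max_Nf^*=\bar Y^T\hat V^{-1}\bar Y$, and Lemma A.4 gives (3.3).

For the last assertion, pass to subsequences. If $d$ is constant, use Lyapunov's theorem. If $d\to\infty$, then $n^{-1}\sum|Y_i|^2=d+O_p(d/\sqrt n)$, and (T3) applies with $M=I$. Hence $(n|\bar Y|^2-d)/\sqrt{2d}$ has the same normal limit as the standardized $\chi^2_d$.

**Proof of Corollary 3.1:** Divide (3.3) by $\sqrt{2d}$. This gives (a) and (b), on noting that $c\ne0$ forces $d\to\infty$, and passing to a subsequence for necessity. For (c), write $a=\langle B^{-1}I,s\rangle/p$. By Lemma A.2, $|(B^{-1}I)^\circ|\lesssim1$ and $|\ell(B^{-1}I)|\lesssim1$. So $\mathrm Ea^2\lesssim\mathrm{var}(\psi)+p^{-2}\to0$. Then $\kappa\to0$, and (3.2) gives $\tau\ge1-o(1)$.

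**Proof of Theorem 3.2:** We condition on the first $m$ cases. Put $h=\hat\theta_m-\theta_0$ and $\delta=\Sigma_1-I$. By Theorem 2.1, both have norm $O_p(\sqrt{p/m}+\rho)=o_p(1)$.

As $C$ runs over $N_1$, the matrix $C'=\Sigma_1^{-1/2}C\Sigma_1^{-1/2}$ runs over $N(\hat\theta_m)$. We have $\mathrm{tr}\,C=0$ and $[C'-C]_*\lesssim|\delta||C|$. By (A.1) and (A.2),
$$\langle C,R_i\rangle=(1+\xi_i)\langle C',W_i\rangle,\qquad|\xi_i|\lesssim|\delta|,\qquad(\mathrm E\xi_i^2)^{1/2}\lesssim|\delta|/\sqrt p.\tag{A.13}$$
In particular $\mathrm E\langle C,R_i\rangle^4\lesssim|C|^4$, and $|R_i|\le Kp$.

Let $\mu$ and $M$ be the conditional mean and covariance of $R_i$. Since $\langle C',\Sigma_1\rangle=0$, a Taylor expansion at $\hat\theta_m$ gives
$$\langle C,\mu\rangle=\langle C',I-\Sigma_1\rangle+\mathrm E\{\xi\langle C',W\rangle\}
=\langle C',I-\Sigma(\theta_0)\rangle+O(|h|^2+|\delta|/\sqrt p)\,|C| .$$
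The matrix $I-\Sigma(\theta_0)$ lies in $N$, whose angle with $N(\hat\theta_m)$ is $o_p(1)$. Taking the supremum over unit $C$ and using (3.4),
$$|\mu|=\{1+o_p(1)\}\rho+O_p(p/m+m^{-1/2})=\{1+o_p(1)\}\rho+o_p(\sqrt{p/k}).\tag{A.14}$$
The middle expression also shows that $|\mu|=o_p(1)$.

By (A.13), $M$ is within $o_p(1)$, in operator norm, of the compression of $\Xi$ to $N_1$. We have $\|\Xi\|\lesssim1$ and
$$\mathrm{tr}\,\Xi=(p^2-p)\mathrm E\psi^2\ge p^2-p .$$
Hence $\nu$ has exact order $p$. Since $N_1$ has codimension $O(p)$, we obtain $2\,\mathrm{tr}M^2=\nu^2\{1+o_p(1)\}$.

The numerator of $U_n$ equals
$$\sum_{i\ne j}\langle R_i-\mu,R_j-\mu\rangle+2(k-1)\sum_i\langle\mu,R_i-\mu\rangle+k(k-1)|\mu|^2 .$$
We have $\mathrm{tr}M^4\lesssim p^2$, and the fourth moments of the inner products are $\lesssim p^4$. So by (T3), the first term divided by $k\nu$ is asymptotically standard normal. The second term divided by $k\nu$ is $O_p(\sqrt k|\mu|/p)=o_p(1+k|\mu|^2/p)$.

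The average of $\langle R_i,R_j\rangle^2$ over pairs has mean $\mathrm{tr}M^2+O(1)$ and variance $O(p^4/k)$. So the denominator of $U_n$ is $k\nu\{1+o_p(1)\}$. The theorem now follows from (A.14).

**Proof of Proposition 4.1:** Constants may now depend on $c$. Consider case (a), and let $A$ be traceless. Given the $|z_i|$, the off-diagonal part of $pz^TAz$ is a quadratic form in independent signs. The Bonami and Minkowski inequalities bound its $L_4$ norm by a constant times $|A|$.

For the diagonal part put $b_i=pz_i^2$. Then
$$p\sum_iA_{ii}b_i=\sum_{i<j}(A_{ii}-A_{jj})(b_i-b_j).$$
A uniform random matching of $\lfloor p/2\rfloor$ pairs contains any given pair with probability at least $1/p$. So $\sum A_{ii}b_i$ is a multiple, at most one, of the average over matchings of the corresponding partial sums. For a fixed matching, interchanging coordinates within pairs produces independent signs. Khintchine's inequality bounds the $L_4$ norm of each partial sum by a constant times $|A|$. Since $W=p\psi zz^T$, assumption 2.2 follows.

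Assumption 2.2 implies, for every $A$,
$$\langle BA,A\rangle=|A^\circ|^2+j(\mathrm{tr}A)^2/p+O(p^{-1/2})|A|^2,$$
which gives 2.3. By symmetry $B$ preserves the traceless matrices, and on them it is within $O(1/p)$ of the identity. For traceless $C$, since $\mathrm E\psi^2\ge1$,
$$\mathrm{var}\langle W,C\rangle\ge2p^2\mathrm E(z_1^2z_2^2)\sum_{i\ne j}C_{ij}^2+\mathrm{var}(pz_1^2)\sum_iC_{ii}^2 .$$
Also $p^2\mathrm E(z_1^2z_2^2)\to1$. This gives 3.2.

In case (b), let $A$ have leading block $A_1$, border $b$ and corner $A_{pp}$. Then
$$\langle W,A\rangle=u(t)\{pt_1z^TA_1z+2x_0\sqrt{pt_1}\,b^Tz+x_0^2A_{pp}\}.$$
If $A$ is traceless, then $|\mathrm{tr}A_1|=|A_{pp}|$. Case (a) and Khintchine's inequality give 2.2, and 2.3 follows as before. The members of $N$ have $\mathrm{tr}A_1=A_{pp}=0$, and by symmetry $B$ preserves the space of such matrices. On that space the first two terms of the display are uncorrelated. Their variances are at least constant multiples of $|A_1|^2$ and $|b|^2$, since $x_0^2=1/\mathrm Eu(t)\ge c$. This gives 3.2.

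**Proof of Proposition 4.2:** For (a), use orthonormal coordinates.

For (b), rescale the variables so that the true $\Psi$ is $I$. Let $P$ be the stated projection, $G=(\Lambda\Lambda^T+I)^{-1/2}$ and $L=G\Lambda$. The eigenvalues of $L^TL$ lie in $[c,1]$ for some $c>0$. Parametrize the standardized structure as
$$(L+H)(L+H)^T+G(I+D)G,$$
with $L^TH$ symmetric and $D$ diagonal. Its second derivative is $HH'^T+H'H^T$, which has the required bound. Its first derivative at the origin is $A=HL^T+LH^T+GDG$. Since $G$ is the identity on the range of $I-P$,
$$|A|^2\ge|(I-P)D(I-P)|^2\ge|D|^2/2 .$$
Also $|HL^T+LH^T|^2\ge2c|H|^2$ and $|GDG|\le|D|$. Together these show that $|A|$ has exact order $|H|+|D|$.

Near the origin, the space of all first order variations in the loadings and in $\Psi$ has dimension at most $q$, because rotations of the loadings have no effect. It contains the $q$-dimensional space $\mathcal T(\theta)$, so the two are equal. Hence $\Sigma(\theta)\in\mathcal T(\theta)$.

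For (c), the standardized structure is $\mathrm{diag}(\Sigma(\theta),0)+(e_p+h)(e_p+h)^T$, where $e_p$ is the last coordinate vector and $h\in\mathbb R^p$ is free. At $h=0$ the new derivative $he_p^T+e_ph^T$ is orthogonal to the old one. The required bounds and the scale invariance follow directly.

**Derivation of (4.1):** For elliptical $X$, the operator $B$ is scalar on the traceless matrices, and $BI=jI$. So $Y$ is $\psi$ times a centered function of $z$, $Z=\omega\psi Y$, and $a=(\psi-1)/j$. Independence of $t$ and $z$ gives $v=0$ and the stated $\gamma$ and $\kappa$.

Moreover $|Y|^2$ is a bounded constant times $p^2\psi^2-|W_{\mathcal T}|^2$, where $W_{\mathcal T}$ is the projection of $W$ onto $\mathcal T(\theta_0)$. The first term is uncorrelated with $Y$, and by (A.1) the second has $L_2$ norm $O(p+q)$. Hence $|w|=O(1/p)$.
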